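# The smallest benefit-to-cost ratio that sustains indirect reciprocity under noisy public assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect reciprocity relies on reputations, and reputations are subject to errors. Recent work gives an exact test for whether a given social norm is evolutionarily stable under noisy public assessment. Here we ask when *any* norm with a positive level of cooperation passes this test.

For binary reputations, we find the critical benefit-to-cost ratio in closed form, over all stochastic third-order norms and without assuming that errors are rare. It is always attained by one of three norms. One is Staying (L7), which we prove to be the most error-tolerant of the leading eight. The other two restrict who is asked to help.

We then allow $K\ge3$ reputations. Suppose that intended help fails with probability $0<\mu_e\le 1/2$, and that defection is mistaken for cooperation with probability $0<\epsilon_{DC}<1$. Then stable cooperation is possible for all sufficiently rare assessment errors if and only if

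$$\frac cb<1-\mu_e^{\,K-1}\left(\frac{\epsilon_{DC}}{1-\mu_e+\mu_e\epsilon_{DC}}\right)^{K-2}.$$

A payoff-irrelevant public cue raises the second exponent to $K-1$. Beyond that limit, even costly punishment cannot sustain cooperation at a nonnegative average payoff.

## Author summary

People who help others to protect their reputation need that reputation to reflect what they did. If mistakes are frequent and the gains from helping are small, no system of moral rules can make helping worthwhile. We locate this limit in a standard model in which everyone shares the same opinions. When people are either good or bad, three simple norms cover every situation in which cooperation can be stable at all. When society uses more grades and rarely assigns the wrong one, the gain that cooperation must yield shrinks geometrically with the number of grades.

## 1 Introduction

In indirect reciprocity, individuals help strangers because doing so affects how third parties treat them. The mechanism is governed by a social norm, which says whom to help and how to judge a donor. Ohtsuki and Iwasa searched the deterministic third-order norms and found eight that combine stability with almost full cooperation [1,2]. Later studies considered costly punishment [3,4], stochastic assessments [5], ternary reputations [6,7], records that count defections [8], and fourth-order norms in general dilemmas [9].

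Glynatsi, Hilbe and Murase [10] recently characterized the evolutionarily stable strategies (ESS) among all stochastic third-order norms with binary reputations. Their model includes assessment errors ($\mu$), implementation errors ($\mu_e$) and perception errors ($\epsilon_{DC}$). For Simple Standing (L3) and Stern Judging (L6), their condition becomes

$$\frac bc>\frac1{(1-2\mu)(1-\mu_e)(1-\epsilon_{DC})}, \tag{1}$$

in agreement with [4]. They also observe numerically that Staying (L7) has the widest ESS region among the leading eight. Advantages of Staying had been reported before in evolutionary dynamics [11].

This observation raises a question that a norm-by-norm test leaves open. Is there a norm that tolerates more noise than Staying, and at what point does every norm fail? Enumeration cannot settle the question, because stochastic norms form a continuum.

In this work, we eliminate the norm from the stability conditions. Each act of help needs an incentive, and under noise each incentive forces some movement between reputations. In a stationary population, this movement limits how valuable a reputation can be. We obtain three results.

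1. For binary reputations, we find the exact threshold above which some ESS has a positive cooperation level. Errors need not be small (Theorem 1).
2. For three or more reputations, we find the exact threshold for rare assessment errors, provided that $0<\mu_e\le1/2$ and $0<\epsilon_{DC}<1$ (Theorem 2).
3. We give a bound that also holds with public cues, costly punishment and reassessment of recipients, as long as the average payoff is nonnegative. For rare assessment errors, a cue alone attains it (Theorem 3).

The impossibility statements cover all stationary Nash equilibria, including mixed and polymorphic ones.

Section 2 describes the model, and Section 3 derives the three theorems. Section 4 applies them to the leading eight, to cases in which Staying is outperformed, and to ternary reputations. We close with a discussion of related ideas and limitations.

## 2 Model

We use the model of [10], but allow $K\ge2$ public reputations. In an infinite population, each player acts as a donor at rate one and as a recipient at rate one, with random partners. A donor may cooperate ($C$), paying $c>0$ to provide $b>c$, or defect ($D$).

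Implementation errors multiply the expected cost and benefit by the same factor. We therefore choose units in which an intended donation costs $1$ and yields $r=b/c$. We call $\sigma=r-1>0$ the surplus.

A donor who intends to cooperate is seen to cooperate with probability $p$. A donor who intends to defect is seen to cooperate with probability $q$. We assume $\delta=p-q>0$. The errors of [10] correspond to

$$p=1-\mu_e+\mu_e\epsilon_{DC},\qquad q=\epsilon_{DC},\qquad \delta=(1-\mu_e)(1-\epsilon_{DC}).$$

A norm consists of two rules. The action rule $S(X,Y)\in[0,1]$ is the probability that a donor with reputation $X$ intends to help a recipient with reputation $Y$. The assessment rule $R(X'|X,Y,O)$ is the probability that the donor is assigned $X'$ after the observed action $O\in\{C,D\}$. With probability $\mu\in(0,1/2)$, one of the other $K-1$ reputations is assigned instead, uniformly at random. The effective rule is thus

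$$\widetilde R=(1-\eta)R+\frac{\eta}{K},\qquad \eta=\frac{K\mu}{K-1}.$$

If reputations have distribution $h$, a donor's reputation changes according to

$$P_S(X,X')=\sum_Y h_Y\Big\{[q+\delta S(X,Y)]\,\widetilde R(X'|X,Y,C)+[1-q-\delta S(X,Y)]\,\widetilde R(X'|X,Y,D)\Big\}.$$

The population follows $\dot h=hP_S-h$. All entries of $P_S$, and hence of any stationary $h$, are positive. At a stationary state, the cooperation level and the resident payoff are

$$x=\sum_{X,Y}h_Xh_YS(X,Y),\qquad g=\sigma x .$$

A rare mutant with action rule $S'$ is judged by the same assessment rule. Its reputation distribution $H$ solves $HP_{S'}=H$, and it earns

$$\pi(S')=\sum_{X,Y}H_Xh_Y\,[rS(Y,X)-S'(X,Y)].$$

A norm with a stationary state $h$ is an *equilibrium* if $\pi(S')\le g$ for all $S'$. It is an *ESS* if the inequality is strict for all $S'\neq S$, and if $h$ attracts every solution of the reputation dynamics. For $K=2$ the last requirement holds automatically [10], so that we recover the definition used there. A norm *sustains cooperation* if $x>0$.

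Polymorphic populations need no separate treatment. Suppose that rules $S^i$ coexist with frequencies $n_i$ and stationary distributions $H^i$, and that each is a best response. Consider the average rule $S(X,Y)=\sum_i n_iH^i_XS^i(X,Y)/h_X$. It has the same stationary state, treats mutants in the same way, and earns the population's mean payoff. It is therefore an equilibrium with the same $x$.

## 3 Analysis

We first express stability through the values of reputations (Section 3.1) and solve the binary case (Section 3.2). For general $K$, we derive necessary conditions (Sections 3.3 and 3.4) and construct norms that attain them (Section 3.5). Finally, we enlarge the model (Section 3.6).

### 3.1 Long-term values of reputations

Fix a stationary state. A resident with reputation $X$ earns at rate $\pi_X=\sum_Yh_Y[rS(Y,X)-S(X,Y)]$, and $g=\sum_Xh_X\pi_X$. Since $P_S$ is irreducible, the equations

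$$\sum_{X'}P_S(X,X')(v_{X'}-v_X)=g-\pi_X \tag{2}$$

have a solution $v$, unique up to an additive constant. For $K=2$, the difference $v_G-v_B$ is the quantity $\Delta v$ of [10]. We define the value of being seen to take action $O$, and the incentive to cooperate, by

$$V_O(X,Y)=\sum_{X'}\widetilde R(X'|X,Y,O)\,v_{X'},\qquad I(X,Y)=\delta\,[V_C(X,Y)-V_D(X,Y)].$$

The next step is the standard comparison of policies in a Markov decision process [12]. Replacing $P_S$ by $P_{S'}$ adds $\sum_Yh_Y(S'-S)(X,Y)\,I(X,Y)$ to the left side of (2). The resulting expression has mean zero under $H$. Therefore

$$\pi(S')-g=\sum_{X,Y}H_Xh_Y\,[S'(X,Y)-S(X,Y)]\,[I(X,Y)-1].$$

All weights are positive, and a mutant may deviate in a single context. This gives the following criterion, whose binary ESS case is Theorem 1 of [10].

**Lemma 1.** *In an equilibrium, $I\ge1$ in every context with $S>0$. All mutants earn strictly less than residents if and only if $S$ is deterministic, $I>1$ wherever $S=1$, and $I<1$ wherever $S=0$.*

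The reputation dynamics do not depend on $r$, and $I$ is continuous in $r$. An ESS thus remains an ESS when $r$ is lowered slightly. Consequently, every lower bound on $r$ that we prove for equilibria holds strictly for an ESS.

### 3.2 The threshold for binary reputations

Let $K=2$, and write $h=h_G$. The errors enter through three numbers,

$$m=\frac{\mu}{(1-2\mu)\delta},\qquad u=\frac{1-p}{\delta},\qquad w=\frac q\delta .$$

For the errors of [10], $u=\mu_e/(1-\mu_e)$ and $w=\epsilon_{DC}/\delta$.

**Necessary conditions.** Consider an equilibrium with $x>0$. In each context, put $d=\widetilde R(G|X,Y,C)-\widetilde R(G|X,Y,D)$, so that $I=\delta d\,\Delta v$ and $|d|\le1-2\mu$. Lemma 1 gives $\Delta v\ne0$, and we name the reputations so that $\Delta v>0$. It follows that $\mu\Delta v\ge m$, and that $d\,\Delta v\ge1/\delta$ wherever $S>0$.

In every context, each reputation is assigned with probability at least $\mu$. In a context with $S>0$, the donor is assigned $B$ with probability at least $\mu+(1-p)d$, and $G$ with probability at least $\mu+(q+\delta S)d$. Let $a_X=1$ if $S(X,G)>0$, and $a_X=0$ otherwise. Averaging over recipients gives

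$$P_S(G,B)\,\Delta v\ge m+uha_G,\qquad P_S(B,G)\,\Delta v\ge m+wha_B+hS(B,G).$$

By (2), the left sides equal $(1-h)\Delta\pi$ and $h\Delta\pi$, respectively, where

$$\begin{aligned}\Delta\pi=\pi_G-\pi_B&=\sigma hS(G,G)+[1+\sigma(1-h)]S(B,G)\\&\quad-(1+\sigma h)S(G,B)-\sigma(1-h)S(B,B)\\&\le\sigma[ha_G+(1-h)a_B]+S(B,G).\end{aligned}$$

We obtain two inequalities in which the assessment rule no longer appears:

$$(1-h)\big\{\sigma[ha_G+(1-h)a_B]+a_B\big\}\ge m+uha_G, \tag{3}$$

$$\sigma h\,[ha_G+(1-h)a_B]\ge m+wha_B. \tag{4}$$

Since $m>0$, inequality (4) excludes $a_G=a_B=0$. Three cases remain.

1. If $a_G=a_B=1$, the inequalities read $1+\sigma-m\ge h(1+\sigma+u)$ and $h(\sigma-w)\ge m$. Hence $T=1+\sigma-m$ is positive, and $(\sigma-w)T\ge m(1+\sigma+u)$. Equivalently,
$$T(T-1-w)\ge m(m+u). \tag{5}$$
Solving for $T>0$ gives
$$\sigma\ge\sigma_{\rm stay}\equiv m+\frac{w-1+\sqrt{(1+w)^2+4m(m+u)}}2 .$$

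2. If $a_G=1$ and $a_B=0$, then (3) and the Cauchy–Schwarz inequality give
$$\sigma\ge\frac mh+\frac{m+u}{1-h}\ge\sigma_{\rm club}\equiv\big(\sqrt m+\sqrt{m+u}\big)^2 .$$

3. If $a_G=0$ and $a_B=1$, then (4) similarly gives
$$\sigma\ge\frac mh+\frac{m+w}{1-h}\ge\sigma_{\rm trib}\equiv\big(\sqrt m+\sqrt{m+w}\big)^2 .$$

**Norms that attain the bounds.** Table 1 lists one norm for each case. Under the *club* norm, good players help each other, and bad players are readmitted only by an assessment error. Under the *tribute* norm, bad players earn a good reputation by helping good players, and a good reputation expires at random.

| | $(G,G)$ | $(G,B)$ | $(B,G)$ | $(B,B)$ |
|---|---|---|---|---|
| Staying (L7) | $C;\ 1,\ 0$ | $D;\ 1,\ 1$ | $C;\ 1,\ 0$ | $D;\ 0,\ 0$ |
| Club | $C;\ 1,\ 0$ | $D;\ 1,\ 1$ | $D;\ 0,\ 0$ | $D;\ 0,\ 0$ |
| Tribute | $D;\ 1-\xi,\ 1-\xi$ | $D;\ 1-\xi,\ 1-\xi$ | $C;\ 1,\ 0$ | $D;\ 0,\ 0$ |

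**Table 1. The three extremal norms.** Columns give the reputations of donor and recipient. Each cell shows the prescribed action, then the probabilities that $R$ assigns $G$ after observed cooperation and observed defection. Here $\xi=(1-\hat h)p+\hat hq$, with $\hat h=\sqrt m/(\sqrt m+\sqrt{m+w})$.

For all three norms, $I=0$ wherever defection is prescribed, and $P_S(B,G)=\mu+(1-2\mu)pha_B$. By (2), the incentive wherever cooperation is prescribed is

$$I=\delta(1-2\mu)\Delta v=\frac{\sigma h[ha_G+(1-h)a_B]+ha_B}{m+wha_B+ha_B}.$$

Each norm is therefore an ESS exactly when (4) is strict. It remains to insert the stationary value of $h$, determined by $hP_S(G,B)=(1-h)P_S(B,G)$.

1. For Staying, stationarity reads $h(m+uh)=(1-h)[m+(1+w)h]$, and the ESS condition is $\sigma>w+m/h$. At $\sigma=w+m/h$, both (3) and (4) are equalities, and hence so is (5). Thus $w+m/h=\sigma_{\rm stay}$.

2. For the club norm, stationarity reads $h(m+uh)=(1-h)m$, so that $h=\sqrt m/(\sqrt m+\sqrt{m+u})$. The ESS condition is $\sigma>m/h^2=\sigma_{\rm club}$.

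3. For the tribute norm, stationarity reads $h(m+\xi/\delta)=(1-h)[m+(1+w)h]$. This holds at $h=\hat h$, because $w\hat h^2=m(1-2\hat h)$. The ESS condition is $\sigma>m/\hat h+(m+w)/(1-\hat h)=\sigma_{\rm trib}$.

We have proved the following result.

**Theorem 1.** *Let $K=2$, $0<\mu<1/2$ and $0\le q<p\le1$. An ESS that sustains cooperation exists if and only if*

$$\frac bc>1+\min\{\sigma_{\rm stay},\ \sigma_{\rm club},\ \sigma_{\rm trib}\}. \tag{6}$$

*Each norm in Table 1 is an ESS exactly when $b/c-1$ exceeds its own term in the minimum. If the inequality in (6) is strictly reversed, every equilibrium has $x=0$.*

### 3.3 How much help a reputation class can give

We now allow any $K\ge2$, and assume $0<q<p<1$ for the rest of Section 3. The relevant measures of noise are the likelihood ratios

$$\lambda_+=\frac pq,\qquad\lambda_-=\frac{1-q}{1-p},\qquad\gamma=\lambda_+\lambda_- .$$

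For the errors of [10], $\lambda_-=1/\mu_e$. We also write

$$\rho=\frac b{b-c}=\frac r\sigma,\qquad \rho_K=\gamma^{K-2}\lambda_- .$$

Consider an equilibrium with $x>0$, and number the reputations so that $v_1\le\dots\le v_K$. Class $k$ gives and receives help at the total rates

$$x_k=h_k\sum_Yh_YS(k,Y),\qquad y_k=h_k\sum_Yh_YS(Y,k).$$

Both are at most $h_k$. Define

$$F_k=\sum_{j\le k}(gh_j+x_j-ry_j), \tag{7}$$

so that $F_0=F_K=0$.

Let $(X,X')$ be a random donor's reputations before and after an interaction. Both have distribution $h$. By (2), $F_n=\mathbb E[(v_{X'}-v_X)\mathbf 1_{X\le n}]$. Fix $k$ and $n\in\{k-1,k\}$, and subtract the identity $0=\mathbb E[\min(v_{X'},v_k)-\min(v_X,v_k)]$. Since $\min(v_X,v_k)$ equals $v_X$ for $X\le n$ and $v_k$ for $X>n$, we get

$$F_n=\mathbb E\big[(v_{X'}-v_k)^+\mathbf 1_{X\le n}\big]+\mathbb E\big[(v_k-v_{X'})^+\mathbf 1_{X>n}\big].$$

In particular,

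$$F_k\ge\mathbb E\big[(v_{X'}-v_k)^+\mathbf 1_{X=k}\big],\qquad F_{k-1}\ge\mathbb E\big[(v_k-v_{X'})^+\mathbf 1_{X=k}\big]. \tag{8}$$

These inequalities limit the promotions and demotions available to motivate class $k$. In a context with $S(k,Y)>0$, Lemma 1 gives

$$1\le\delta\sum_j\widetilde R(j|k,Y,C)(v_j-v_k)^++\delta\sum_j\widetilde R(j|k,Y,D)(v_k-v_j)^+ .$$

In this context, $C$ is observed with probability at least $pS(k,Y)$, and $D$ with probability at least $(1-p)S(k,Y)$. We multiply by $h_kh_YS(k,Y)$, sum over $Y$, and apply (8). Because $\delta/p=1-1/\lambda_+$ and $\delta/(1-p)=\lambda_--1$, the result is as follows.

**Lemma 2.** *In every equilibrium, and for $1\le k\le K$,*

$$x_k\le(1-1/\lambda_+)F_k+(\lambda_--1)F_{k-1}. \tag{9}$$

Now put $Z_k=\sigma x+x_1+\dots+x_k$. Then $F_k\le Z_k$ and $x_k=Z_k-Z_{k-1}$. Inserting these relations and $F_0=F_K=0$ into (9) yields

$$Z_1\le\lambda_+Z_0,\qquad Z_k\le\gamma Z_{k-1}\quad(1<k<K),\qquad Z_K\le\lambda_-Z_{K-1}. \tag{10}$$

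Since $Z_0=\sigma x$ and $Z_K=rx$, we conclude that

$$\rho\le\gamma^{K-1}. \tag{11}$$

### 3.4 A sharper condition for three or more reputations

Suppose that $K\ge3$ and $\lambda_-\ge2$. We show that (11) can be improved by a factor $\lambda_+$, to $\rho\le\rho_K$. The argument depends on whom the lowest class helps.

**The lowest class helps no other class.** Then $y_1\ge x_1$. Hence $F_k\le Z_k'\equiv Z_k-rx_1$ for $k\ge1$, and the inequalities in (10) with $k\ge2$ also hold for $Z'$. They give

$$r(x-x_1)=Z'_K\le\rho_KZ_1'=\rho_K\,\sigma(x-x_1).$$

Moreover, (9) gives $x_1\le Z_1'=\sigma(x-x_1)$. As $x>0$, this forces $x>x_1$. Thus $\rho\le\rho_K$.

**The lowest class helps some class $j\ge2$.** Normalize $v_1=0$. Equation (2) for class 1 becomes

$$g=\frac{ry_1}{h_1}+\sum_Yh_Y\big[qV_C+(1-q)V_D+S\cdot(I-1)\big](1,Y). \tag{12}$$

All terms are nonnegative. For $Y=j$, the bracket is at least $q(V_C-V_D)\ge q/\delta$. Class $j$ must therefore be small:

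$$h_j\le(\lambda_+-1)\,g. \tag{13}$$

If $j<K$, then (10), (13) and $\lambda_-\ge2$ give

$$Z_j\le Z_{j-1}+h_j\le2\lambda_+\gamma^{j-2}g\le\gamma^{j-1}g.$$

The remaining inequalities in (10) give $Z_K\le\rho_Kg$, that is, $\rho\le\rho_K$.

If $j=K$, we may assume $\rho>\lambda_+$, since $\lambda_+\le\rho_K$. This assumption is equivalent to $(1-1/\lambda_+)r<1$. From $F_K=0$ we have

$$F_{K-1}=ry_K-x_K-gh_K\le rh_K-x_K.$$

We apply (9) to class $K-1$, and then use (10) and (13):

$$\begin{aligned}Z_K&=Z_{K-2}+x_{K-1}+x_K\\&\le\lambda_-Z_{K-2}+(1-1/\lambda_+)\,rh_K+x_K/\lambda_+\\&\le\gamma^{K-2}g+(1+1/\lambda_+)(\lambda_+-1)g\\&\le(\gamma^{K-2}+\lambda_+)g\ \le\ 2\gamma^{K-2}g\ \le\ \rho_Kg .\end{aligned}$$

Hence $\rho\le\rho_K$ in every case.

### 3.5 Ladder norms attain the threshold

We construct norms in which donors move up or down one step at a time, and only the top class receives help. There are two versions, indexed by $\ell\in\{1,\lambda_+\}$. The version $\ell=1$ belongs to the model of Section 2. The version $\ell=\lambda_+$, needed in Section 3.6, uses a public cue that is present in each interaction independently with probability $\kappa$.

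Assume $\rho<\ell\rho_K$, or equivalently $\sigma>z_0\equiv1/(\ell\rho_K-1)$. Define

$$z_k=\ell\gamma^{k-1}z_0\quad(1\le k<K),\qquad z_K=\lambda_-z_{K-1}=z_0+1,\qquad s_k=z_k-z_{k-1}.$$

The numbers $s_k$ sum to one, and they are positive for $k\ge2$. They will be the shares of help given by each class. Choose $\theta\in(z_0/\sigma,1)$, and set

$$M=\frac{1-\theta}{1-s_1},\qquad\kappa=\frac{Ms_1}\theta,\qquad h_1^\circ=\theta,\qquad h^\circ_k=Ms_k\quad(k\ge2).$$

For $\ell=1$, we have $s_1=\kappa=0$, so that there is no cue. For $\ell=\lambda_+$, we take $\theta$ close enough to one that $\kappa<1$. Finally, put $f_0=f_K=0$ and

$$f_k=M\Big(\sigma\sum_{j\le k}h_j^\circ+z_k-z_0\Big)>Mz_k\qquad(1\le k<K). \tag{14}$$

The ladder norm has the following rules, where $\Lambda$ is large enough that all probabilities are at most one.

- Only recipients with reputation $K$ are helped. Donors with reputation $k\ge2$ must always help them. Donors with reputation $1$ must help them only when the cue is present.
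- A donor in class $k$ who is required to help moves up with probability $f_k/(pMs_k\Lambda)$ if seen to cooperate. If seen to defect, the donor moves down with probability $f_{k-1}/((1-p)Ms_k\Lambda)$.
- If $\ell=1$, a donor in class $1$ who meets a recipient in class $K$ moves up with probability $f_1/(\theta\Lambda)$, whatever is observed.
- In all other cases, the donor's reputation is unchanged.

First set $\mu=0$. The reputation dynamics are $\dot h=h_K\,hQ$, where $Q$ is the irreducible tridiagonal rate matrix with

$$Q(k,k+1)=\frac{f_k}{\Lambda h_k^\circ},\qquad Q(k,k-1)=\frac{f_{k-1}}{\Lambda h^\circ_k}.$$

This matrix satisfies detailed balance with respect to $h^\circ$, so $h^\circ$ is stationary. At this state, $x_k=h^\circ_KMs_k$ and $x=h_K^\circ M$, and (7) gives $F_k=h^\circ_Kf_k$. Hence $v_k=k\Lambda$ solves (2): after multiplication by $h^\circ_k$, both sides equal $F_k-F_{k-1}$.

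Where defection is prescribed, $I=0$. Where class $k$ must help,

$$I=\frac{(1-1/\lambda_+)f_k+(\lambda_--1)f_{k-1}}{Ms_k}>1 .$$

Indeed, replacing each nonzero $f_j$ by the smaller number $Mz_j$ turns the numerator into exactly $Ms_k$.

Appendix A shows that for all sufficiently small $\mu>0$, the same norm has a globally attracting stationary state near $h^\circ$, at which these incentive conditions still hold. By Lemma 1, it is an ESS.

For $\ell=1$, the cooperation level tends to

$$(1-\theta)^2s_K=(1-\theta)^2(1+z_0)(1-1/\lambda_-)$$

as $\mu\to0$, and $\theta$ can be taken arbitrarily close to $z_0/\sigma$. Together with Section 3.4, this proves our second result.

**Theorem 2.** *Let $K\ge3$, $0<q<p<1$ and $\lambda_-\ge2$, and put $\rho_K=\lambda_+^{K-2}\lambda_-^{K-1}$.*

*(a) For every $\mu\in(0,1/2)$, an equilibrium that sustains cooperation requires $c/b\le1-1/\rho_K$. For an ESS, the inequality is strict.*

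*(b) If $c/b<1-1/\rho_K$, there is a norm that, for all sufficiently small $\mu>0$, is an ESS with cooperation level*

$$x>\Big(1-\frac1{\lambda_-}\Big)\Big(1-\frac{c}{(b-c)(\rho_K-1)}\Big)^2. \tag{15}$$

*Part (b) holds for all $K\ge2$ and does not need $\lambda_-\ge2$.*

### 3.6 Thresholds when cues or other actions are available

We now allow any combination of three extensions.

1. Both rules may depend on a payoff-irrelevant public cue. It takes finitely many values and is drawn independently in each interaction, from a distribution that is part of the norm.
2. The recipient's reputation may be updated too, as in [5].
3. Donors may have finitely many additional actions, observed with arbitrary accuracy, that give both players a nonpositive payoff. Costly punishment is an example. The actions $C$ and $D$ are observed as before.

A player's reputation remains an irreducible Markov chain. In (2), we replace $P_S$ by the total transition rates. Transitions as a recipient do not depend on the player's own action rule. Thus, shifting probability from $C$ to $D$ in one context shows as before that $I\ge1$ wherever $C$ is used.

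The proof of Lemma 2 also carries over. We replace the law of $(X,X')$ by the stationary flow between reputations. This is a nonnegative measure with equal marginals, and it includes all transitions of donors.

The only change is in (7). Let $W_j\ge0$ be the total rate of losses that class $j$ incurs from the additional actions. Then $g=\sigma x-\sum_jW_j$. If $g\ge0$, we have

$$F_k=\sum_{j\le k}(gh_j+W_j+x_j-ry_j)\le\sigma x+\sum_{j\le k}x_j=Z_k .$$

Hence (10) and (11) still hold. Conversely, the ladder with $\ell=\lambda_+$ works whenever $\rho<\lambda_+\rho_K=\gamma^{K-1}$. We arrive at the following statement.

**Theorem 3.** *Let $K\ge2$ and $0<q<p<1$. With any of the three extensions, and for every $\mu\in(0,1/2)$, an equilibrium with $x>0$ and a nonnegative average payoff requires*

$$\frac cb\le1-\left(\frac{q(1-p)}{p(1-q)}\right)^{K-1}.$$

*If this inequality is strict, then the model extended by a binary cue alone has a norm that is an ESS with $x>0$ for all sufficiently small $\mu>0$.*

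## 4 Special cases

We now return to the error rates $\mu$, $\mu_e$ and $\epsilon_{DC}$ of [10].

### 4.1 When Staying is the most error-tolerant norm

Each of the leading eight has $S(G,G)=S(B,G)=1$, and rewards cooperation in the context $(G,G)$. If such a norm is an ESS, then $\Delta v>0$, and the first case of Section 3.2 gives $\sigma>\sigma_{\rm stay}$.

To compare Staying with all other norms, we check whether (5) holds at $\sigma_{\rm club}$ and at $\sigma_{\rm trib}$.

At $\sigma_{\rm club}$, we have $T=1+m+u+2z$, where $z=\sqrt{m(m+u)}\ge m$. If $w\le u+5m/2$, then $T-1-w\ge z/2$. Since $T\ge2z$, inequality (5) holds.

At $\sigma_{\rm trib}$, we have $T\ge1+3m$ and $T-1-w\ge3m$. Hence (5) holds if $u\le3$. In terms of the error rates, we obtain the following.

**Corollary.** *Let $K=2$. For all admissible error rates, Staying is an ESS whenever any of the leading eight is. If in addition*

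$$\mu_e\le\tfrac34\qquad\text{and}\qquad\epsilon_{DC}\le\mu_e(1-\epsilon_{DC})+\tfrac52\mu ,$$

*then Staying is an ESS whenever any stochastic third-order norm that sustains cooperation is.*

The first statement proves the numerical observation of [10].

### 4.2 When Staying is outperformed

None of the three terms in (6) can be dropped.

- If $\mu_e=\epsilon_{DC}=0$, then $\sigma_{\rm stay}<2m$, while the other two terms equal $4m$.
- As $\mu\to0$, the three terms tend to $w$, $u$ and $w$. Thus the club norm has the strictly lowest threshold if $\epsilon_{DC}>\mu_e(1-\epsilon_{DC})$ and $\mu$ is small.
- If $\epsilon_{DC}=0$, then $\sigma_{\rm trib}=4m$, and (5) fails at this value exactly when $u>3+8m$. Thus the tribute norm has the strictly lowest threshold if $\mu_e>3/4$ and $\mu$ is small. In particular, the constant $3/4$ in the corollary is sharp.

Table 2 shows that the differences can be large. The club and tribute norms pay for their robustness with low cooperation levels, $h^2$ and $h(1-h)$ respectively, both at most $1/4$.

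| $\mu$ | $\mu_e$ | $\epsilon_{DC}$ | L3, L6 | Staying | Club | Tribute |
|---|---|---|---|---|---|---|
| 0.05 | 0.05 | 0.05 | 1.23 | **1.12** | 1.34 | 1.35 |
| 0.01 | 0.01 | 0.5 | 2.06 | 2.03 | **1.10** | 2.34 |
| 0.01 | 0.9 | 0 | 10.20 | 1.69 | 12.13 | **1.41** |

**Table 2. Critical values of $b/c$**, from (1) and Theorem 1. Bold entries are optimal among all norms of Section 2 with binary reputations.

### 4.3 The value of a third reputation

Let $\mu_e=\epsilon_{DC}=0.05$. As $\mu\to0$, the critical surplus for binary reputations tends to $1/19$. With three reputations, $\rho_3=7620$, and the critical surplus falls to $1/7619$.

This improvement is compatible with high cooperation. Take $b/c=1.01$ and $\mu$ sufficiently small. No binary norm sustains any cooperation. By (15), however, there is a ternary ESS in which donors intend to help in more than 92% of interactions.

Some restriction on $\mu$ is unavoidable. Equation (12) holds in every equilibrium, and each of its brackets is at least $\mu v_K/(K-1)$. If $x>0$, then $v_K\ge1/\delta$. Since $g\le\sigma$, cooperation requires $\mu\le(K-1)\delta\sigma$.

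## Discussion

We have studied the union of the stability regions of all norms that sustain cooperation. For binary reputations, this union is covered by three norms, at all admissible error rates. Earlier thresholds concern particular norms, finite families of deterministic norms, or the limit in which all errors vanish [3–5,10]. Our analysis builds on the long-term value of a good reputation, and on the observation in [10] that persistent reputations are more valuable. Inequalities (3), (4) and (9) quantify how much persistence the noise allows.

The action rules of the club and tribute norms have precedents. Cooperation restricted to pairs in good standing appears in the trigger strategies of Clark, Fudenberg and Wolitzky [8]. Two deterministic norms in which help flows only from bad to good players appear, as the least efficient stable norms, in a table of Martinez-Vaquero and Cuesta [13]. Theorem 1 shows that norms of these kinds can be the last to remain stable as $b/c$ falls.

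The factor $\gamma^{K-1}$ is familiar from statistics. Hellman and Cover [14] showed that it limits how well a $K$-state automaton can distinguish two hypotheses, and that randomized counters approach this limit. Our ladder adapts their counter. The additional difficulty here is that the states also determine who can help whom, and that every prescribed action must be a best response.

Under the assumptions of Theorem 2, these constraints cost exactly one factor $\lambda_+$. Players at the bottom cannot be demoted, so their help must be bought with promotions, which undetected defectors also collect. A public cue lets the norm ask them for help only occasionally, and thereby restores the missing factor. Private randomization cannot do the same, because Theorem 2(a) includes mixed action rules.

Two questions remain open for $K\ge3$. First, we have not found the exact threshold at a fixed positive assessment error rate. Second, for $\mu_e>1/2$ and without cues, we only know that the critical value of $b/(b-c)$ for rare assessment errors lies between $\rho_K$ and $\lambda_+\rho_K$. All our results also assume public reputations in a stationary state. They describe when cooperation can be maintained, and leave aside which norm a population would come to adopt.

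## Appendix A. Ladder norms with positive assessment error

Fix a ladder norm from Section 3.5, and let $\nu$ be the uniform distribution on the $K$ reputations. For $\mu>0$, the dynamics are

$$\dot h=(1-\eta)\,h_K\,hQ+\eta(\nu-h).$$

**Stationary states are close to $h^\circ$.** Given a solution, put $\tau(t)=(1-\eta)\int_0^th_K(s)\,ds$. Variation of constants gives

$$h(t)=e^{-\eta t}h(0)e^{\tau(t)Q}+\int_0^t\eta e^{-\eta(t-s)}\,\nu e^{[\tau(t)-\tau(s)]Q}\,ds .$$

The matrices $e^{\tau Q}$ are stochastic and preserve $h^\circ$, and $\nu\ge h^\circ/K$ entrywise. Therefore

$$h(t)\ge(1-e^{-\eta t})\,h^\circ/K. \tag{16}$$

A stationary state $h^*$ exists by Brouwer's theorem. By (16), it satisfies $h_K^*\ge h_K^\circ/K$, and so $h^*Q=O(\eta)$. Since $h^\circ$ is the only stationary distribution of $Q$, we have $h^*\to h^\circ$ as $\mu\to0$.

**Global convergence.** The difference $\zeta=h-h^*$ has entries that sum to zero, and it satisfies

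$$\dot\zeta=(1-\eta)\,[h_K\,\zeta Q+\zeta_K\,h^*Q]-\eta\zeta .$$

Use the inner product $\langle\zeta,\zeta'\rangle=\sum_k\zeta_k\zeta'_k/h_k^\circ$. Because $Q$ is reversible and irreducible, there is $\omega>0$ such that $\langle\zeta,\zeta Q\rangle\le-\omega\|\zeta\|^2$ for all such $\zeta$. By (16), eventually $h_K\ge h_K^\circ/(2K)$. From then on,

$$\frac12\frac d{dt}\|\zeta\|^2\le\Big[-(1-\eta)\frac{\omega h^\circ_K}{2K}+O(\eta)\Big]\|\zeta\|^2,$$

where the implied constant does not depend on the initial state. For small $\mu$, the bracket is negative. Hence $h^*$ is unique and attracts every solution.

**Incentives.** At $\mu=0$ and $h=h^\circ$, the transition matrix is irreducible. The solution of (2), with $v_1$ held fixed, is therefore continuous in $(\mu,h^*)$ at this point. Thus the finitely many strict inequalities $I>1$ persist for small $\mu$, and $x\to h_K^\circ M$. Where defection is prescribed, the assessment ignores the observed action, so that $I=0$ for every $\mu$. This completes the proofs of Theorems 2 and 3.
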